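\documentclass{article}
\usepackage[hmargin=1in, vmargin=0.75in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newcommand{\bR}{\mathbb R}
\newcommand{\bZ}{\mathbb Z}
\newcommand{\bE}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\KL}{\mathrm D}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{\bf Which Gaussian Priors Make Schr\"odinger Bridges Tractable?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Smooth Schr\"odinger bridges infer trajectories from snapshots using a Gaussian process prior. They are computed by lifting the prior to a finite-dimensional Gauss--Markov process, which in the stationary case requires a rational spectral density. We show that this restriction is intrinsic. Fix the dimension $d$ and a stationary prior of finite smoothness with i.i.d.\ coordinates, having slightly more than one derivative if $d=1$, and let the observation times be part of the input. Under the randomized Exponential Time Hypothesis, the bridge can be approximated in polynomial time \emph{if and only if} the spectral density is rational. For $d\ge2$ we also bound the running time from both sides by the numerical rank of Hankel matrices of the kernel. In these dimensions, the squared-exponential kernel and the Mat\'ern kernels of non-half-integer order admit a quasi-polynomial algorithm but, under the same hypothesis, no polynomial one. Wendland's compactly supported kernel gives a problem that is NP-hard under randomized reductions. A single message passing algorithm attains all our upper bounds.
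\end{abstract}

\section{Introduction}
In trajectory inference one sees the distributions $\mu_0,\dots,\mu_K$ of a population of particles at times $t_0<\dots<t_K$ and wants to know how the particles moved. Given a prior $R$ on paths in $\bR^d$, the \emph{multi-marginal Schr\"odinger bridge} answers with the solution of
\begin{equation}\label{eq:sb}
\min_P\ \KL(P|R)\quad\text{subject to } P_k=\mu_k,\quad k=0,\dots,K,
\end{equation}
where $P_k$ is the marginal at time $t_k$ and $\KL$ is relative entropy. There are exponentially many ways to join the observed points into paths, so the prior has usually been taken to be Markov.

Hong, Shi and Niles-Weed~\cite{HSN} showed that smooth priors can track particles much better than Brownian motion. They also found smooth priors for which \eqref{eq:sb} can be solved by message passing. These are the Gaussian autoregressive processes, which become Markov once their derivatives are added to the state. They include the Mat\'ern processes of order $\nu=\frac12,\frac32,\dots$, but no other Mat\'ern process, and neither the squared-exponential nor any compactly supported kernel.

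Gaussian process \emph{regression} takes polynomial time for every kernel, and a Markov lift only makes it faster. One might hope that the same is true of Schr\"odinger bridges, at least in the low dimensions where particle tracking takes place. We show that, under the randomized Exponential Time Hypothesis (rETH), it is not. Throughout, $d$ is fixed, and $N$ bounds the length of the input, its numerical scales and the inverse accuracy.

\textbf{Our contributions:}
\begin{itemize}
\item We prove a dichotomy for stationary priors of finite smoothness (Theorem~\ref{thm:main}). Under rETH, with the observation times part of the input, a polynomial-time algorithm exists exactly when the spectral density is rational. This holds for all $d\ge2$, and for $d=1$ when the prior has slightly more than one derivative. It persists under observation noise.
\item For $d\ge2$ we make the dichotomy quantitative (Theorem~\ref{thm:quant}). Upper and lower bounds are both governed by a numerical rank that we call the \emph{memory} of the kernel. The algorithm needs no state-space model and has a full error guarantee.
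\item For $d\ge2$ we locate standard kernels (Theorem~\ref{thm:examples}). For example, under rETH the Mat\'ern bridge on $[0,1]$ can be computed in polynomial time only at half-integer $\nu$, while time $\exp(O(\log^3N))$ suffices for every $\nu$.
\end{itemize}

\section{Prior work}
The closest work is~\cite{HSN}, which extends the momentum bridge of~\cite{CCGR}. Its complexity bound counts integral operators on phase space as single operations, and it leaves open the error of the discretized algorithm. It proves no lower bounds. Priors with no exact lift are commonly replaced by Markov or rational approximations, both in regression~\cite{BK,HS} and in bridge models~\cite{Nobis}.

Multi-marginal transport is tractable for costs with tree, bounded-treewidth or low-rank structure~\cite{AB23,HRCK}. Altschuler and Boix-Adser\`a proved hardness for general pairwise costs~\cite{AB21} and for barycenters in growing dimension~\cite{AB22}. Those proofs encode a hard instance in the cost or in many spatial coordinates. Here the kernel and the dimension are fixed, and only the data may vary. We use their reduction from minimization to transport. Our source problem is Marx's grid tiling~\cite{Marx}, and the shape of the result recalls Grohe's treewidth dichotomy~\cite{Grohe}. Treewidth is not the criterion here, since lifted priors typically have dense precision matrices. We know of no earlier classification of Gaussian priors for \eqref{eq:sb}.

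Several tools are classical. The link between rational spectra, Markov lifts and finite-rank Hankel operators goes back to Kronecker and Doob~\cite{Doob,Peller}. Low-rank approximation of separated blocks underlies the fast multipole method~\cite{GR}. Merging nearby states of a dynamic program is standard in approximation schemes~\cite{Woe}; see~\cite{Choi} for decision diagrams in quadratic optimization. Our analysis of Sinkhorn's algorithm follows~\cite{AWR,LHCJ}.

\section{Background}
\subsection{The computational problem}
The prior has $d$ independent coordinates, each a centered stationary Gaussian process with covariance
\[
\kappa(t)=\int_\bR e^{it\xi}S(\xi)\,d\xi .
\]
We assume throughout that $\kappa(t)$ can be computed to accuracy $\eps$ in time polynomial in $|t|$, $1/\eps$ and the length of the rational number $t$. Put $\Sigma=(\kappa(t_j-t_k))_{j,k}$ and $Q=\Sigma^{-1}$. For marginals on finite sets $\cX_k\subset\bR^d$, we follow~\cite{HSN} in defining the bridge $P^*$ as the minimizer in
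\begin{equation}\label{eq:static}
V=\min_{P:\,P_k=\mu_k}\ \bE_PC+\KL(P|\mu),\qquad C(x)=\frac12\sum_{j,k}Q_{jk}\langle x_j,x_k\rangle,\qquad \mu=\bigotimes_k\mu_k .
\end{equation}

An \emph{instance of size $N\ge2$} consists of rational times, atoms, weights and an accuracy $\eps$, together with an integer $N$ that bounds
\[
\text{their total bit length},\quad t_K-t_0,\quad \max_k\,(t_{k+1}-t_k)^{-1},\quad \max_k\max_{x\in\cX_k}|x|,\quad \|Q\|,\quad 1/\eps .
\]
To \emph{solve} it is to output $V$ within $\eps$, with probability at least $2/3$. Since $0\le C\le N^4$, time $N^{O(1)}$ allows polynomial dependence on the largest cost, as in~\cite{HSN}.

By the sparsification lemma~\cite{IPZ}, rETH may be stated as follows: for some $\delta>0$, no randomized algorithm decides 3-SAT formulas with $m$ clauses in time $O(2^{\delta m})$. We write $\sigma_j(\cdot)$ for the $j$th largest singular value. Implied constants may depend on $d$ and the prior.

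\subsection{Priors of finite smoothness}
\begin{definition}
The prior is \emph{regular} if, for some $\theta\in(0,1]$ and some integer $p\ge2$,
\[
\int(1+|\xi|)^{2\theta}S(\xi)\,d\xi<\infty,\qquad \int\frac{d\xi}{(1+|\xi|)^{2p}S(\xi)}<\infty .
\]
It is \emph{smooth} if in addition $\int(1+|\xi|)^{2+2\theta}S(\xi)\,d\xi<\infty$.
\end{definition}
Regularity is what we mean by finite smoothness. The Mat\'ern prior, with $S\propto(\lambda^2+\xi^2)^{-\nu-1/2}$, is regular for all $\nu>0$ and smooth for $\nu>1$.

The Cameron--Martin space $\cH$ consists of the real functions $u(t)=\int e^{it\xi}\hat u(\xi)\,d\xi$ with $\|u\|_\cH^2=\int|\hat u|^2/S<\infty$. For $T\subset\bR$, let $\Pi_T$ be the projection onto the closed span of $\{\kappa(\cdot-t):t\in T\}$. We use three standard facts about regular priors.
\begin{itemize}
\item[(F1)] For $T=\{t_0,\dots,t_K\}$ we have $u|_T^\top\,Q\,v|_T=\langle\Pi_Tu,\Pi_Tv\rangle_\cH$. Thus $x^\top Qx$ is the least value of $\|u\|_\cH^2$ among interpolants of $x\in\bR^{K+1}$.
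\item[(F2)] By Cauchy--Schwarz, $|u(t)|\lesssim\|u\|_\cH$ and $|u(t)-u(s)|\lesssim\|u\|_\cH|t-s|^\theta$. In particular $\kappa$ is H\"older. For a smooth prior the same bounds hold for $u'$.
\item[(F3)] By integration by parts, $\|\varphi\|_\cH\lesssim|I|\,\|\varphi\|_{C^p}$ for $\varphi$ supported in an interval $I$. Applying (F1) to bumps gives $\|Q\|\le\operatorname{tr}Q\lesssim(K+1)h^{-2p}$ when the times are $h$-separated, $h\le1$.
\end{itemize}

\subsection{The memory of a kernel}
\begin{definition}
For powers of two $n\ge1$ and $L\in[1/n,n]$, let
\[
\mathsf H_{n,L}=\big(\kappa(L+(i+j)/n)\big)_{0\le i,j<2Ln}.
\]
The \emph{memory} $\rho(n)$ is the maximum over $L$ of the number of singular values of $\mathsf H_{n,L}$ exceeding $1/n$. Other arguments of $\rho$ are rounded down to a power of two.
\end{definition}
The matrix $\mathsf H_{n,L}$ is the covariance between two stretches of a path separated by a gap $L$. It is a submatrix of $\mathsf H_{2n,L}$, so $\rho$ is nondecreasing. The following form of Kronecker's theorem is proved in Appendix~\ref{app:kron}.

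\begin{lemma}\label{lem:kron}
If $S$ is not almost everywhere equal to a rational function, then $\rho(n)\to\infty$.
\end{lemma}

\section{Classifying Priors}
\begin{theorem}\label{thm:main}
Fix $d\ge1$ and a regular prior. If $d=1$, assume that it is smooth.
\begin{enumerate}
\item If $S$ is rational, then \eqref{eq:static} can be solved in time $N^{O(1)}$.
\item If $S$ is not rational and rETH holds, then no algorithm solves \eqref{eq:static} in time $N^{O(1)}$, even for $\eps=1$ and equally spaced times.
\end{enumerate}
Apart from the equal spacing, both statements remain true when $\Sigma$ is replaced by $\Sigma+\varsigma^2I$ for a fixed rational noise variance $\varsigma^2>0$.
\end{theorem}

A spectral density is rational exactly when its process is a linear functional of a finite-dimensional stationary Gauss--Markov process~\cite{Doob}. Under the hypotheses of the theorem, then, the tractable priors are the ones that can be lifted.

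\begin{theorem}\label{thm:quant}
Fix $d\ge1$ and a regular prior. There is a constant $\gamma\ge1$ such that:
\begin{enumerate}
\item Problem \eqref{eq:static} can be solved in time $N^{O(1+\rho(N^\gamma)\log N)}$.
\item If $d\ge2$, $S$ is not rational and rETH holds, then no algorithm solves it in time $N^{o(\rho(N^{1/\gamma})^{1/4})}$, even for $\eps=1$ and equally spaced times.
\end{enumerate}
\end{theorem}

Our algorithm also samples from a law $\hat P$ with $\KL(P^*|\hat P)\le\eps$. Conversely, our lower bounds also apply to algorithms that, given $\eps$, only sample within total variation $\eps$ of $P^*$.

\section{Belief Propagation Without a Lift}
The cost couples a partial path $z=(x_0,\dots,x_{k-1})$ to its continuation only through the \emph{field}
\[
\Phi_k(z)=\Big(\sum_{j<k}Q_{lj}x_j\Big)_{l\ge k},
\]
which we measure in the Euclidean norm. Algorithm~\ref{alg} merges partial paths with nearly equal fields. This builds a finite state space from the data.

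\begin{algorithm}[h]
\caption{Message passing on merged paths}\label{alg}
\begin{algorithmic}[1]
\STATE Set $\delta=N^{-8}$ and $\cZ_0=\{\emptyset\}$.
\FOR{$k=0,\dots,K-1$}
\STATE Greedily choose a maximal $\cZ_{k+1}\subset\cZ_k\times\cX_k$ whose fields are pairwise more than $\delta$ apart.
\STATE Map each $(z,x_k)\in\cZ_k\times\cX_k$ to some $\pi_k(z,x_k)\in\cZ_{k+1}$ whose field is within $\delta$ of its own.
\ENDFOR
\STATE Define $\hat C(x)=\sum_k\big[\frac12Q_{kk}|x_k|^2+\langle x_k,\Phi_k(z_k)_k\rangle\big]$, where $z_0=\emptyset$ and $z_{k+1}=\pi_k(z_k,x_k)$.
\STATE Set $f_k=0$ for all $k$, and write $P^f\propto\mu\exp(\sum_kf_k-\hat C)$.
\WHILE{$\|P^f_k-\mu_k\|_1>\eps/(4N^5)$ for some $k$}
\STATE $f_k\gets f_k+\log(\mu_k/P^f_k)$
\ENDWHILE
\STATE Return $G(f)=\sum_k\bE_{\mu_k}f_k-\log\bE_\mu\exp(\sum_kf_k-\hat C)$ and $\hat P=P^f$.
\end{algorithmic}
\end{algorithm}

Under $P^f$ the pairs $(z_k,x_k)$ form a Markov chain. A forward and a backward pass therefore give its normalizing constant, its marginals and exact samples.

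\begin{theorem}\label{thm:alg}
Let $\Sigma$ be any positive definite matrix such that $\sigma_{r+1}(\Sigma_{\ge k,<k})\le N^{-14}$ for all $k$. Algorithm~\ref{alg} runs in time $N^{O(1+r)}$, and its output satisfies $|G(f)-V|\le\eps$ and $\KL(P^*|\hat P)\le\eps$.
\end{theorem}
\begin{proof}
\emph{Number of states.} From $Q\Sigma=I$ we get
\[
Q_{\ge k,<k}=-Q_{\ge k,\ge k}\,\Sigma_{\ge k,<k}\,(\Sigma_{<k,<k})^{-1},
\]
so $\sigma_{r+1}(Q_{\ge k,<k})\le N^{-12}$. A partial path has norm at most $N^{3/2}$. Hence all fields have norm at most $N^{5/2}$ and lie within $N^{-21/2}<\delta/4$ of a subspace of dimension $rd$. The projections of the fields of $\cZ_k$ onto this subspace are $\delta/2$-separated. Comparing volumes gives $|\cZ_k|\le(1+4N^{21/2})^{rd}$.

\emph{Error in the cost.} The difference $\Phi_{k+1}(z_k,x_k)-\Phi_{k+1}(x_{\le k})$ is $\Phi_k(z_k)-\Phi_k(x_{<k})$ with its first entry deleted. By induction, $|\Phi_k(z_k)-\Phi_k(x_{<k})|\le k\delta$. Replacing $z_k$ by $x_{<k}$ in $\hat C$ gives $C$, so $|C-\hat C|\le N^3\delta\le\eps/16$.

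\emph{Convergence.} Every coupling $P$ of the $\mu_k$ satisfies
\begin{equation}\label{eq:dual}
\bE_P\hat C+\KL(P|\mu)=G(f)+\KL(P|P^f).
\end{equation}
By duality, the minimum $\hat V$ of the left side equals $G(f^*)$ for a maximizer $f^*$ of the concave function $G$. The oscillation of $\hat C$ is at most $2N^4$, so $\hat V-G(0)\le2N^4$. An update increases $G$ by $\KL(\mu_k|P^f_k)$. By Pinsker's inequality there are $N^{O(1)}$ updates.

After an update, $f_k(x_k)$ equals $-\log\bE_\mu[\exp(\sum_{j\ne k}f_j-\hat C)\mid x_k]$ up to a constant, so its oscillation is at most $2N^4$. The same holds for $f_k^*$. At termination, concavity gives
\[
0\le\hat V-G(f)\le\sum_k\langle\mu_k-P_k^f,\,f_k^*-f_k\rangle\le2N^4\sum_k\|\mu_k-P^f_k\|_1\le\eps/2 .
\]
Both claims follow from $|V-\hat V|\le\eps/16$ and \eqref{eq:dual} with $P=P^*$.

The estimates leave room for an inverse-polynomial error in $Q$. After centering each $f_k$, all exponents are polynomially bounded, so arithmetic with $N^{O(1)}$ bits suffices.
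\end{proof}

\begin{lemma}\label{lem:rank}
If $S$ is rational, Theorem~\ref{thm:alg} applies with $r=O(1)$. If $\kappa$ is H\"older, it applies with $r=O(\rho(N^\gamma)\log N)$ for a constant $\gamma$.
\end{lemma}
\begin{proof}
The entries of $\Sigma_{\ge k,<k}$ are $\kappa(a+b)$, where $a=t_l-t_{k-1}>0$ and $b=t_{k-1}-t_j\ge0$. If $S$ is rational, the residue theorem shows that $\kappa$ is an exponential polynomial on $[0,\infty)$. Then $\kappa(a+b)$ is a fixed finite sum of products $u(a)v(b)$.

In general, take a power of two $n\in(N^\gamma/2,N^\gamma]$ and round the times to $n^{-1}\bZ$. For large $\gamma$ they stay distinct, and $\Sigma$ changes by at most $N^{-14}/2$ in norm. The block splits into the $O(\log n)$ rectangles
\[
\{L\le a<2L,\ b<2L\},\qquad\{a<L,\ L\le b<2L\},
\]
with $L$ a power of two. Each is a submatrix of $\mathsf H_{n,L}$, and so is within $1/n$ of a matrix of rank $\rho(n)$. These errors total at most $N^{-14}/2$ for large $\gamma$.
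\end{proof}

This proves part 1 of Theorems~\ref{thm:main} and~\ref{thm:quant}. Adding $\varsigma^2I$ does not change the off-diagonal blocks.

\section{Hardness from Memory}
We encode a constraint problem on a square grid by laying its rows one after another along the time axis. Continuity of paths carries information along each row. The memory of the prior carries information from one row to the next.

\subsection{Three tools}
A \emph{$(g,n)$-grid problem} assigns to each cell $c=(a,b)$, $0\le a,b<g$, a nonempty set of \emph{labels} $A_c\subset\{0,\dots,n-1\}^2$. A solution is a choice of $\alpha_a$ and $\beta_b$ with $(\alpha_a,\beta_b)\in A_{(a,b)}$ for all $a,b$.

\begin{lemma}\label{lem:sat}
If $n\ge8^{\lceil m/g\rceil}$, then 3-SAT with $m$ clauses reduces to a $(g,n)$-grid problem in time polynomial in $m,g,n$.
\end{lemma}
\begin{proof}
Split the clauses into $g$ blocks of size at most $\lceil m/g\rceil$, and the variables into $g$ blocks of size at most $3\lceil m/g\rceil$. Let $\alpha$ encode a choice of one literal from each clause of block $a$, and let $\beta$ encode an assignment to block $b$. Allow $(\alpha,\beta)$ if $\beta$ satisfies every chosen literal whose variable is in block $b$. If some cell has no allowed label, the formula is unsatisfiable.
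\end{proof}

Given times, finite sets $\cX_k$ and potentials $f_k:\cX_k\to\mathbb Q$, define the \emph{energy} $E(x)=C(x)+\sum_kf_k(x_k)$. Its size is defined as for an instance, and also bounds every $|f_k|$. It \emph{represents} a grid problem if $\min E\le1/8$ when there is a solution and $\min E\ge3/8$ otherwise.

\begin{lemma}\label{lem:oracle}
For an energy of size $N$, a randomized algorithm computes $\min E$ within $1/32$, with probability at least $2/3$, in time $N^{O(1)}$, using a solver for \eqref{eq:static} as an oracle. All calls have the same observation times, $\eps=1$ and size $N^{O(1)}$. A sampler with inverse-polynomial total variation error may replace the solver.
\end{lemma}
\begin{proof}
We use~\cite[Theorem~3.2]{AB21}. Suppose that an oracle gives $\min_P\bE_PC$ within $\eps'$ for any prescribed marginals on the $\cX_k$. That theorem computes $\min E$ within $\eps'N^{O(1)}$, with probability $2/3$, in time $(N/\eps')^{O(1)}$.

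To build this oracle, dilate all atoms by a large factor $b=N^{O(1)}$. The cost is multiplied by $b^2$, while the entropy term in \eqref{eq:static} stays in $[0,N]$. So the solver's answer divided by $b^2$ is accurate to $(N+1)/b^2$. For the same reason, the mean of the undilated cost under the dilated bridge is accurate to $N/b^2$, and it can be estimated from samples. Taking medians controls the failure probabilities.
\end{proof}

The third tool extracts noninterfering channels from blocks of large rank.

\begin{lemma}\label{lem:orth}
Let $\Gamma$ be a symmetric matrix. Let $(J_i,J_i')$, $1\le i\le q$, be pairs of index sets of size $w$ with $\sigma_{4q}(\Gamma_{J_i,J_i'})\ge\sigma>0$. There are vectors $e_i$ supported on $J_i$ and $e_i'$ supported on $J_i'$ such that
\[
|e_i|\le1,\qquad|e_i'|\le w/\sigma,\qquad e_i^\top\Gamma e_i'=1,
\]
and such that $e_i,e_i'$ are $\Gamma$-orthogonal to $e_j,e_j'$ for $i\ne j$.
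\end{lemma}
\begin{proof}
Construct the pairs in order. Let $P$ and $P'$ be the orthogonal projections of $\bR^{J_i}$ and $\bR^{J_i'}$ onto the vectors that are $\Gamma$-orthogonal to all $2(i-1)$ earlier ones. With $B=\Gamma_{J_i,J_i'}$, the matrix $B-PBP'$ has rank less than $4q$. Hence $\|PBP'\|\ge\sigma$, and some entry $(PBP')_{jk}$ has modulus at least $\sigma/w$. Take for $e_i$ the $j$th column of $P$, and for $e_i'$ the $k$th column of $P'$ divided by this entry.
\end{proof}

We write our reductions in exact arithmetic. To run them in polynomial time, compute $\Gamma$ to inverse-polynomial accuracy and round each pair of vectors before constructing the next. The identities of Lemma~\ref{lem:orth} then hold to any desired inverse-polynomial accuracy, which changes the energies below by $o(1)$.

\subsection{The reduction in two dimensions}
A \emph{$(g,n)$-witness}, for integers $n\ge g\ge2$, is an integer $w$ and a lag $\tau\in n^{-1}\bZ$ such that
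\begin{equation}\label{eq:witness}
2gw/n\le\tau\le5n,\qquad\sigma_{4g^2}(B)\ge n^{-3},\quad\text{where } B=\big(\kappa(\tau+(j-i)/n)\big)_{0\le i,j<w}.
\end{equation}

\begin{proposition}\label{prop:red}
Let the prior be regular, let $d\ge2$, and let $n$ be large. Given a $(g,n)$-witness and a $(g,n)$-grid problem, one can build in time $n^{O(1)}$ an energy of size $n^{O(1)}$ that represents the problem, with equally spaced times in $[0,g\tau]$. The constants do not depend on $g$.
\end{proposition}
\begin{proof}
We take $d=2$, since further coordinates can be set to zero.

\emph{Forces.} For $c=(a,b)$ put $t_c=a\tau+bw/n$ and $J_c=t_c+\{0,\dots,w-1\}/n$. Call $(a,b)$ and $(a+1,b)$ \emph{linked}, and let $\deg c$ count the links at $c$. There are fewer than $g^2$ links, and the covariance block of each is $B$. Apply Lemma~\ref{lem:orth} to the covariance matrix on $\bigcup_cJ_c$, and let $F_c$ be the sum of the vectors supported on $J_c$. Then $|F_c|\le n^{O(1)}$, and for $c\ne c'$,
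\begin{equation}\label{eq:links}
F_c^\top\Sigma F_{c'}=\begin{cases}1&\text{if $c$ and $c'$ are linked,}\\0&\text{otherwise.}\end{cases}
\end{equation}
Choose an integer $\Lambda=n^{O(1)}$ that bounds $F^\top\Sigma F$ and $\sup_s|\sum_t\kappa(s-t)F(t)|$ for every vector $F$ with $|F|\le n\sum_c|F_c|$ entrywise.

\emph{The energy.} For a large integer constant $M$, set
\[
\eta=n^{-M},\qquad\ell=\eta^M,\qquad\zeta=\ell^M,\qquad h=\zeta^M,\qquad\delta=h^M .
\]
The times are $h\bZ\cap[0,g\tau]$. The \emph{zone} of $c$ is $I_c=[t_c,\,t_c+w/n-\ell]$, which contains $J_c$. Adjacent zones in a row are $\ell$ apart, and different rows are at least $\tau/2\ge1/n$ apart. With $\mathcal G=\delta\bZ\cap[-\Lambda,\Lambda]$, put
\[
\cX_t=\mathcal G\times\{\eta\alpha+\zeta\beta:(\alpha,\beta)\in A_c\}\quad\text{for }t\in I_c,
\]
and $\cX_t=\mathcal G\times\mathcal G$ at all other times. Within a zone, the second coordinate determines a label. Different labels give values at least $\zeta$ apart, and at least $\eta/2$ apart if their $\alpha$'s differ.

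At $t\in J_c$, give a point with first coordinate $u$ and label $(\alpha,\beta)$ the potential $-\beta F_c(t)u$. At $t_c$, add $\frac12(\deg c+F_c^\top\Sigma F_c)\beta^2$. All other potentials vanish.

Consider a path with coordinate sequences $u$ and $v$. Write $\beta(t)$ for the second entry of its label at $t$, and $\beta_c=\beta(t_c)$. Let $F(t)=\beta(t)F_c(t)$ on $J_c$ and $F=0$ elsewhere. Completing the square gives
\begin{equation}\label{eq:energy}
2E=(u-\Sigma F)^\top Q(u-\Sigma F)+v^\top Qv-F^\top\Sigma F+\sum_c(\deg c+F_c^\top\Sigma F_c)\beta_c^2 .
\end{equation}
If the label is constant on each zone, then by \eqref{eq:links} the last two terms add up to $\sum_{\text{links}}(\beta_c-\beta_{c'})^2$.

\emph{Low energy gives a solution.} Suppose $E<1/2$. By \eqref{eq:energy}, $v^\top Qv\le\Lambda+1$. By (F1) and (F2),
\[
|v(t)-v(s)|\lesssim\Lambda|t-s|^\theta .
\]
For large $M$ we have $\Lambda h^\theta=o(\zeta)$, so the label is constant on each zone. Also $\Lambda\ell^\theta=o(\eta)$, so $\alpha$ is constant along each row. Now \eqref{eq:energy} gives $\sum_{\text{links}}(\beta_c-\beta_{c'})^2<1$. Hence $\beta$ is constant along each column, and the labels form a solution.

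\emph{A solution gives low energy.} Choose cutoffs $\chi_a$ equal to $1$ on row $a$ and $0$ on the other rows, and cutoffs $\chi_c$ equal to $1$ on $I_c$ and $0$ on the other zones. By (F3) we can arrange $\|\chi_a\|_\cH\le n^{O(1)}$ and $\|\chi_c\|_\cH\le n^{O(1)}\ell^{-p}$, with exponents independent of $M$. For large $M$, the function
\[
\varphi=\eta\sum_a\alpha_a\chi_a+\zeta\sum_{a,b}\beta_b\chi_{(a,b)}
\]
has $\|\varphi\|_\cH=o(1)$, and it encodes the solution on the zones. Let $v$ equal $\varphi$ on the zones and its rounding to $\mathcal G$ elsewhere. Let $u$ be $\Sigma F$ rounded to $\mathcal G$. By (F3), each vector $e$ of rounding errors satisfies
\[
e^\top Qe\le\|Q\|(K+1)\delta^2\le n^{O(1)}h^{-2p-2}\delta^2=o(1).
\]
So \eqref{eq:energy} gives $E=o(1)$.
\end{proof}

\subsection{Proof of the lower bounds}
\begin{proof}[Proof of Theorem~\ref{thm:quant}, part 2]
We first show that memory supplies witnesses. Let $n\ge64$ and $g\ge2$ be powers of two with $\rho(n)\ge64g^4$, and let $L$ attain $\rho(n)$. Cut $\mathsf H_{n,L}$ into $16g^2$ square blocks of order $w=Ln/(2g)$. Some block has $\sigma_{4g^2}>1/(16g^2n)$, since otherwise $\mathsf H_{n,L}$ would be within $1/n$ of a matrix of rank less than $64g^4$. Reversing the rows of this block gives a matrix $B$ as in \eqref{eq:witness}, with $2gw/n=L\le\tau\le5L$. As $64g^4\le2n^2$, we have $\sigma_{4g^2}(B)\ge3n^{-3}$. Thanks to the spare factor $3$, a numerical search over $(w,\tau)$ certifies a witness in time $n^{O(1)}$.

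Now take a formula with $m\ge64$ clauses. Let $g(n)$ be the least power of two $g\ge2$ with $8^{\lceil m/g\rceil}\le n$, so that $g(n)=O(1+m/\log n)$. Try the powers of two $n\ge m$ in order until the search finds a $(g(n),n)$-witness. By Lemma~\ref{lem:kron}, $\rho\to\infty$, so this happens with $\log n=o(m)$. Moreover
\begin{equation}\label{eq:minimal}
\rho(n/2)^{1/4}\log n=O(m).
\end{equation}
Indeed, if the search failed at $n/2$ then $\rho(n/2)<64g(n/2)^4$. If $n/2$ was not tried, then $n<2m$ and $\rho(n/2)\le n^2$.

Lemma~\ref{lem:sat}, Proposition~\ref{prop:red} and Lemma~\ref{lem:oracle} decide the formula using $n^{O(1)}=2^{o(m)}$ steps and solver calls. For a large integer constant $\gamma$, every call is an instance of size $N=(n/2)^\gamma$. A solver with the stated running time would answer each call in time $2^{o(m)}$, by \eqref{eq:minimal}. This contradicts rETH.
\end{proof}

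Since $\rho\to\infty$, this proves part 2 of Theorem~\ref{thm:main} for $d\ge2$. When $d=1$ there is no spare coordinate in which to store labels. Instead we use the fact that a path with continuous velocity cannot switch between two curves where they cross transversally. This argument is in Appendix~\ref{app:one}, and noise is treated in Appendix~\ref{app:noise}.

\section{Time complexity of standard kernels}
\begin{theorem}\label{thm:examples}
Fix $d\ge2$.
\begin{enumerate}
\item For the Mat\'ern prior with $\nu+\frac12\notin\bZ$, problem \eqref{eq:static} can be solved in time $\exp(O(\log^3N))$. Under rETH it cannot be solved in time $N^{o(\sqrt{\log N/\log\log N})}$, even for equally spaced times in $[0,1]$.
\item For the squared-exponential kernel $\kappa(t)=b^{t^2}$, $0<b<1$, it can be solved in time $\exp(O(\log^3N))$. Under rETH it cannot be solved in time $N^{O(1)}$, even for consecutive integer times.
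\item For a regular prior whose kernel is a polynomial on $[0,1]$ and vanishes on $[1,\infty)$, it is NP-hard under randomized Turing reductions whose queries have polynomial size $N$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:examples}. At integer times the squared-exponential covariance matrices have bounded condition number, so the hardness in part 2 is not caused by ill-conditioning.

Part 3 covers Wendland's kernel $(1-|t|)_+^3(1+3|t|)$~\cite{Wen}, whose spectral density
\[
S(\xi)=\frac{24\,(2\xi+\xi\cos\xi-3\sin\xi)}{\pi\xi^5}
\]
is comparable to $(1+|\xi|)^{-4}$. For times in $[0,1]$ its off-diagonal blocks have rank at most five, and Algorithm~\ref{alg} takes polynomial time. This is why Theorem~\ref{thm:main} must allow the observation window to vary.

\section{Discussions and Future Directions}
For the priors of Theorem~\ref{thm:main}, and under rETH, Algorithm~\ref{alg} runs in polynomial time whenever any algorithm does. Its exponents are large, and we make no claim about its practical speed. Our lower bounds concern worst-case snapshots. They leave open whether data drawn from the prior itself are easier.

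The classification does not cover rough priors in dimension one. Some of these need a different method. Our reductions prove hardness of the unregularized problem, and on the line that problem is solved by the monotone coupling whenever $Q$ has nonpositive off-diagonal entries~\cite{Carlier}. Among infinitely smooth kernels we have proved hardness only for the squared exponential. Finally, for fractional Mat\'ern priors our bounds place the logarithm of the running time between $(\log N)^{3/2-o(1)}$ and $O(\log^3N)$, and we do not know the true exponent.

\appendix
\section{Additional results and omitted proofs}
\subsection{Proof of Lemma~\ref{lem:kron}}\label{app:kron}
We need a local version of Kronecker's theorem that applies to both $S$ and $1/S$.

\begin{lemma}\label{lem:local}
Let $W\ge0$ be even, with $\int W(\xi)(1+|\xi|)^{-j}d\xi<\infty$ for some $j$, and let $q$ be its distributional Fourier transform. Suppose that for every $\tau>0$ there is a nonempty open interval $J$ such that the form $(\varphi,\psi)\mapsto\int(q*\varphi)\psi$ has finite rank on $C_c^\infty(J)\times C_c^\infty(J+\tau)$. Then $W$ is almost everywhere equal to a rational function.
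\end{lemma}
\begin{proof}
The restrictions of $q*\varphi$ to $J+\tau$, for $\varphi\in C_c^\infty(J)$, form a finite-dimensional space. It is closed under differentiation, because $(q*\varphi)'=q*\varphi'$. So it is annihilated by $P(\partial)$ for some real polynomial $P\ne0$. Letting $\varphi$ tend to a point mass shows that $P(\partial)q=0$ near $\tau$.

Thus $q$ is real analytic near every $\tau>0$, and any one of these equations extends to all of $(0,\infty)$. Since $q$ is even, $P(\partial)P(-\partial)q$ is supported at $0$. Taking Fourier transforms, $|P(i\xi)|^2W(\xi)$ is a polynomial.
\end{proof}

Suppose that $\rho\le r$. A finite matrix $(\kappa(L+s_i+s_j'))$ with dyadic $s_i,s_j'\in[0,2L)$ is a submatrix of $\mathsf H_{n,L}$ for all large $n$, so it has rank at most $r$. By continuity, the kernel $\kappa(t-s)$ has rank at most $r$ on $(-2L,0)\times(L,3L)$. Every $\tau>0$ lies in $(L,5L)$ for some power of two $L$. Hence Lemma~\ref{lem:local} applies with $W=S$, and $S$ is rational. \qed

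\subsection{Proof of Theorem~\ref{thm:main} in dimension one}\label{app:one}
Let the prior be smooth and $S$ not rational. Fix $g\ge2$. For large $n$ we represent $(g,n)$-grid problems by energies of size $n^{O(1)}$. Here constant factors may depend on $g$, but exponents do not. By Lemmas~\ref{lem:sat} and~\ref{lem:oracle}, a polynomial-time solver then decides 3-SAT in time $2^{O(m/g)}$. For large $g$ this contradicts rETH.

\emph{Cells.} For $W=1/S$, the form in Lemma~\ref{lem:local} is a multiple of $\langle\cdot,\cdot\rangle_\cH$. So there is $\tau>0$ such that this inner product has infinite rank on $C_c^\infty(J)\times C_c^\infty(J+\tau)$ for every $J$. Take a rational $\tau'$ close to $\tau$, and give $c=(a,b)$ the interval
\[
I_c=a\tau'+[b,b+1]\,\tau'/(2g).
\]
The interiors of two linked cells contain intervals of the form $J$ and $J+\tau$. For each link, choose $4g^2$ functions compactly supported in each of the two interiors, such that the matrix of inner products between the two families is invertible.

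Invertibility is an open condition. By (F3) we may take the functions to be $C^p$ piecewise polynomials with rational data. Since $\Pi_{[-L,L]}$ tends strongly to the identity, we may fix an integer $L$ such that $(-L,L)$ contains the cells and the matrices stay invertible after applying $\Pi_{[-L,L]}$. None of these choices depends on $n$. Enlarging $n$ by a constant factor, assume that the endpoints of the cells lie in $n^{-1}\bZ$.

\emph{Times.} For a large integer $M$ depending only on $\theta$ and $p$, set
\[
\eta=n^{-M},\quad\ell=\eta^M,\quad\zeta=\ell^M,\quad\delta=\zeta^M,\quad h=\delta^M,\quad\delta_1=h^M,\quad h_1=\delta_1^M .
\]
Let $T$ consist of three kinds of times:
\begin{itemize}
\item \emph{anchors}, the multiples of $h$ in a cell at distance at least $\ell$ from its endpoints;
\item \emph{twins}, the times $t+h_1$ with $t$ an anchor;
\item \emph{pins}, the multiples of $1/n$ in $[-L,L]$ at distance at least $1/n$ from all cells.
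\end{itemize}
These sets become dense in $[-L,L]$, so $\Pi_T\to\Pi_{[-L,L]}$ strongly. Write $\langle\varphi,\psi\rangle_T=\langle\Pi_T\varphi,\Pi_T\psi\rangle_\cH$. For large $n$, the link matrices for this form have least singular values bounded below. Apply Lemma~\ref{lem:orth} to the negative of the Gram matrix of all the chosen functions, and add the resulting functions within each cell. This gives $\psi_c$, supported in a fixed compact subset of the interior of $I_c$, with $\|\psi_c\|_{C^p}\lesssim1$. For $c\ne c'$, the product $\langle\psi_c,\psi_{c'}\rangle_T$ is $-1$ if the cells are linked and $0$ otherwise.

\emph{Tracks.} Give each label $(\alpha,\beta)\in A_c$ a \emph{track} $y=\beta\psi_c+\omega$, with a constant offset $\omega\in[\eta\alpha,\eta\alpha+\zeta]$. We choose the offsets so that any two tracks $y,\tilde y$ of a cell satisfy, at each of its anchors,
\begin{equation}\label{eq:sep}
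|y-\tilde y|\ge\delta_1,\qquad\max(|y-\tilde y|,|y'-\tilde y'|)\ge\delta .
\end{equation}
Choose them one at a time. Given an earlier track $\tilde y$, put $\varphi=(\beta-\tilde\beta)\psi_c$. The first condition excludes offsets of total measure $O(\delta_1/h)$. The second excludes a $\delta$-neighborhood of $\tilde\omega-\varphi(t)$ for each anchor $t$ with $|\varphi'(t)|<\delta$. To bound this set, cut the cell into $O(\delta^{-1/2})$ pieces of length at most $\sqrt\delta$. Since $|\varphi''|\lesssim n$, the function $\varphi$ varies by $O(n\delta)$ on any piece containing such an anchor. So the second condition excludes measure $O(n\sqrt\delta)$.

There are at most $n^2$ earlier tracks, and $n^2(\delta_1/h+n\sqrt\delta)=o(\zeta)$. The excluded set is an explicit union of polynomially many intervals, so an admissible offset on a grid of inverse-polynomial mesh can be found in polynomial time.

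At anchors and twins, let $\cX_t$ be the set of values of the tracks of the cell. At pins, let $\cX_t=\{0\}$. At the first anchor of $c$, where the position determines the label, use the potential $\frac12(\deg c-\langle\psi_c,\psi_c\rangle_T)\beta^2$. All other potentials vanish.

\emph{Paths of low energy follow tracks.} The potentials total $O(n^2)$. By (F1), a path with $E\le1$ has an interpolant $u$ with $\|u\|_\cH\lesssim n$. By (F2), $u$ is Lipschitz and $u'$ is $\theta$-H\"older, with constants $O(n)$. The same holds for every track.

Suppose $u$ lies on $y$ at an anchor $t$ and on $\tilde y$ at its twin. Then $|y(t)-\tilde y(t)|\lesssim nh_1=o(\delta_1)$, so $y=\tilde y$ by \eqref{eq:sep}. Rolle's theorem now gives $|u'(t)-y'(t)|\lesssim nh_1^\theta$. The track used at the next anchor therefore agrees with $y$ at $t$, in value and in slope, up to $O(nh^\theta)=o(\delta)$. By \eqref{eq:sep} it is $y$. So the path follows one track in each cell.

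For adjacent cells in a row, the nearest anchors are $2\ell$ apart, and the functions $\psi_c$ vanish there. The two offsets thus differ by $O(n\ell)=o(\eta)$, so $\alpha$ is constant along each row.

\emph{The energy of such paths.} Any path that follows one track per cell, with $\alpha$ constant along rows, is the restriction to $T$ of
\[
\sum_c\beta_c\psi_c+e,\qquad e=\eta\sum_a\alpha_a\chi_a+\sum_{c=(a,b)}(\omega_c-\eta\alpha_a)\chi_c .
\]
Here $\chi_a$ equals $1$ on row $a$ and vanishes at distance $1/n$ or more from it, and $\chi_c$ is supported in $I_c$ and equals $1$ on its anchors and twins. By (F3), $\|e\|_\cH\lesssim n^{p+1}\eta+\zeta\ell^{-p}=o(1/n)$. By (F1),
\[
E=\frac12\sum_{\text{links}}(\beta_c-\beta_{c'})^2+o(1).
\]
So $\min E$ is $o(1)$ if the grid problem has a solution, and at least $\frac12-o(1)$ otherwise.

\emph{Equal spacing.} Add the remaining multiples of $h_1$ in $[-L,L]$, with atoms $h_1^M\bZ\cap[-n^2,n^2]$ and zero potentials. By (F1), this cannot decrease $\min E$. Conversely, extend an optimal path by its minimal interpolant and round at the new times. By (F3), rounding changes $\sqrt C$ by $o(1/n)$, so it changes $E$ by $o(1)$. \qed

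\subsection{Proof of Theorem~\ref{thm:main} with noise}\label{app:noise}
With noise, each coordinate contributes the cost
\[
\frac12x^\top(\Sigma+\varsigma^2I)^{-1}x=\min_{u\in\cH}\ \frac12\|u\|_\cH^2+\sum_k\frac{(x_k-u(t_k))^2}{2\varsigma^2},
\]
and this formula also holds with repeated times. Take a noiseless energy of size $N$. Replace each time by $j$ copies, each with atoms $\cX_k$ and potential $f_k/j$. For fixed $u$, the copies are minimized separately. So the new minimum energy equals that of the original data with covariance $\Sigma+(\varsigma^2/j)I$. The inverse of this matrix is within $N^2\varsigma^2/j$ of $Q$. A suitable $j=N^{O(1)}$ therefore changes $\min E$ by at most $1/32$.

Now separate the copies by small inverse-polynomial shifts. Since $\kappa$ is H\"older and the noisy precision matrix has norm at most $\varsigma^{-2}$, this changes $\min E$ by at most a further $1/32$. The proof of Lemma~\ref{lem:oracle} applies unchanged and detects the remaining gap. \qed

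\subsection{Proof of Theorem~\ref{thm:examples}}\label{app:examples}
\textbf{Upper bounds.} On $(0,\infty)$, the Mat\'ern kernel is a multiple of $t^\nu K_\nu(\lambda t)$. Both it and $b^{t^2}$ extend to bounded holomorphic functions on the sector $|\arg z|<\pi/4$. For $A>0$ and $s\ge0$, this sector contains the disc of radius $A$ about $3A/2+s$. So on $[A,2A]$, the function $z\mapsto\kappa(z+s)$ is within $O(2^{-j})$ of a polynomial of degree less than $j$, uniformly in $A$ and $s$. Apply this to $\mathsf H_{n,L}$ with $A=L$, $A=2L$ and $j=O(\log n)$. It gives $\rho(n)=O(\log n)$, and Lemma~\ref{lem:rank} and Theorem~\ref{thm:alg} finish the proof.

\textbf{Mat\'ern lower bound.} Put $s=\nu+\frac12$ and $j=\lfloor s\rfloor$. For a large even $g$ and a large integer constant $M$, set
\[
r=4g^2,\qquad\Delta=g^{-5},\qquad\tau=1/g,\qquad n=g^{Mg^2},\qquad w=n/(2g^2).
\]
We claim that $(w,\tau)$ is a witness. Let $\nabla f(t)=f(t+\Delta)+f(t-\Delta)-2\cosh(\lambda\Delta)f(t)$. The Fourier multiplier of $\nabla^j$ vanishes to order $j$ at $i\lambda$, so its product with $S$ has an integrable singularity there. For $t>j\Delta$, wrap the contour around the cut $[i\lambda,i\infty)$ to get
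\[
\nabla^j\kappa(t)=c_0\sin(\pi s)\int_\lambda^\infty e^{-ty}\,\frac{(2\cosh y\Delta-2\cosh\lambda\Delta)^j}{(y^2-\lambda^2)^s}\,dy,
\]
with a constant $c_0>0$. Here $\sin\pi s\ne0$.

Keep the rows and columns of $B$ at spacing $\Delta$, apply $\nabla^j$ along the columns, and reverse the first $r$ rows. Since $(r+2j)\Delta<w/n$, these operations of bounded norm produce the matrix
\[
Y=\big(\nabla^j\kappa(t_*+(i+i')\Delta)\big)_{0\le i,i'<r},\qquad t_*=\tau+(j-r+1)\Delta\in(j\Delta,1).
\]
For $v\in\bR^r$ let $P_v(z)=\sum_iv_iz^i$. The integral formula gives
\[
|v^\top Yv|\gtrsim\Delta^{2j}\int_{2\lambda}^{3\lambda}P_v(e^{-y\Delta})^2\,dy\ge\Delta^{O(r)}|v|^2 .
\]
For the last step, expand $P_v$ in the orthonormal Legendre polynomials of $[e^{-3\lambda\Delta},e^{-2\lambda\Delta}]$. This interval has length comparable to $\Delta$, so those of degree less than $r$ have monomial coefficients at most $\Delta^{-O(r)}$. Hence $\sigma_r(B)\ge\Delta^{O(r)}\ge n^{-3}$ for large $M$, as claimed.

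Given a formula with $m$ clauses, take the least even $g$ with $8^{\lceil m/g\rceil}\le n$. Then $g\log n=O(m)$, and $g$ is comparable to $\sqrt{\log n/\log\log n}$. By Proposition~\ref{prop:red}, a solver with the stated running time would decide the formula in time $n^{o(g)}=2^{o(m)}$. All times lie in $[0,g\tau]=[0,1]$.

\textbf{Compactly supported kernels.} Let $\kappa=P$ on $[0,1]$, with $\deg P<j$. Note that $P\ne0$ and $P(1)=0$. Take $g=2m$, $\Delta=g^{-4}$, $\tau=1$, $n=g^M$ and $w=n/(2g)$. Let $a_i$ be the $j$th forward difference of $\kappa$ at $1+i\Delta$, with step $\Delta$. Then $a_i=0$ for $i\ge0$ and for $-1/\Delta\le i\le-j$, while $|a_{-1}|=|P(1-\Delta)|\gtrsim\Delta^j$. So
\[
\big(a_{(i'-i)j-1}\big)_{0\le i,i'<4g^2}=a_{-1}I .
\]
For large $m$ this matrix is obtained from $B$ by selecting rows and differencing columns. Hence $\sigma_{4g^2}(B)\gtrsim\Delta^j$, and $(w,\tau)$ is a witness for a large constant $M$. Since $n=m^{O(1)}$, the reduction from 3-SAT takes polynomial time.

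\textbf{Squared-exponential lower bound.} This prior is not regular, so we use another construction. As in Appendix~\ref{app:one}, it suffices to fix $g$ and represent $(g,n)$-grid problems in size $n^{O(1)}$, with an exponent independent of $g$.

Use the times $-n,\dots,n$. Let $r=8g^2$ and $\Delta=\lceil(\log n)^{2/3}\rceil$. Give each cell a set $J_c$ of $r$ consecutive integers, starting at its own multiple of $\Delta$ in $[0,g^2\Delta)$. We will see that different cells are almost uncorrelated, yet interact appreciably through $Q$.

\emph{The precision matrix.} Jacobi's triple product gives
\[
\Theta(z):=\sum_{j\in\bZ}b^{j^2}z^j=\prod_{i\ge1}(1-b^{2i})(1+b^{2i-1}z)(1+b^{2i-1}/z).
\]
So $\Theta$ is positive on the unit circle, and $\|\Sigma\|,\|Q\|=O(1)$. Its zeros in the punctured unit disc are the simple zeros $z_i=-b^{2i-1}$. Let $q_j=q_{-j}$ be the Fourier coefficients of $1/\Theta$. Shrinking the contour to $|z|=b^{2r}$ gives
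\[
q_j=\frac1{2\pi i}\oint\frac{z^{j-1}}{\Theta(z)}\,dz=\sum_{i=1}^ra_iz_i^j+O(b^{2rj})\qquad(j\ge0),
\]
with all $a_i\ne0$. For $|k|\le n/2$, the matrix $\Sigma$ maps $(q_{j-k})_{|j|\le n}$ to the $k$th unit vector, up to an error $e^{-\Omega(n)}$. Thus $Q_{jk}=q_{j-k}+O(e^{-\Omega(n)})$.

For two cells whose starting points are $D$ apart, the main term of $Q_{J_c,J_{c'}}$ is $\operatorname{diag}(a_iz_i^D)$ multiplied on each side by a fixed invertible Vandermonde matrix. Since $\Delta\le D\le g^2\Delta$,
\[
\sigma_r(Q_{J_c,J_{c'}})\gtrsim b^{(2r-1)D}=n^{-o(1)}.
\]

\emph{The energy.} Link both horizontal and vertical neighbors in the grid, and apply Lemma~\ref{lem:orth} to $-Q$. For $(\alpha,\beta)\in A_c$, let $u_{c,\alpha,\beta}$ be $\alpha$ times the sum of the horizontal vectors at $c$, plus $\beta$ times the sum of the vertical ones. The covariance matrix $\Sigma_0$ of one cell has positive entries. So its top eigenvalue $\lambda_0$ is simple and has a positive eigenvector $y$. At the $i$th time of $J_c$, take the atoms
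\[
\big(u_{c,\alpha,\beta}(i),\ n^2(n\alpha+\beta)y_i\big),\qquad(\alpha,\beta)\in A_c,
\]
and give an atom $(u,v)$ the potential $-v^2/(2\lambda_0)$. At the first time of $J_c$, add
\[
\tfrac12\big(\alpha^2\deg_{\rm hor}c+\beta^2\deg_{\rm ver}c-u_{c,\alpha,\beta}^\top Q\,u_{c,\alpha,\beta}\big),
\]
which has modulus at most $n^{2+o(1)}$. At all other times take $\cX_t=\{0\}\times(n^{-1}\bZ\cap[-n^5,n^5])$, with zero potential.

Minimize over the second coordinate $v$ outside $J=\bigcup_cJ_c$. Its cost becomes $\frac12v_J^\top(\Sigma_{J,J})^{-1}v_J+o(1)$. The entries of $\Sigma_{J,J}$ between different cells are at most $b^{(\Delta-r)^2}$, which is smaller than every power of $n$. So the second coordinate, with its potentials, contributes
\[
\frac12\sum_cv_{J_c}^\top(\Sigma_0^{-1}-\lambda_0^{-1}I)\,v_{J_c}+o(1).
\]
The matrix in this sum is positive semidefinite, with kernel spanned by $y$. The sum is therefore zero if the label is constant on each $J_c$. Otherwise it is $\Omega(n^4)$, which outweighs the remaining potentials. With constant labels, the minimized energy is
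\[
\frac12\sum_{\text{horizontal links}}(\alpha_c-\alpha_{c'})^2+\frac12\sum_{\text{vertical links}}(\beta_c-\beta_{c'})^2+o(1).
\]
So $E$ represents the grid problem. \qed

\end{document}
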